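# The Price of Automatic Step Length Adjustment in Hybrid Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Value Estimation (HVE) follows a logged trajectory for a chosen number of steps and then hands over to a learned model. We determine how well this step length can be chosen from data, measured by the mean absolute Q error at logged state-action pairs. Suppose that values lie in $[0,1]$, the model is fixed, the data are $N$ independent on-policy episodes, and at most $S\ge N$ pairs can occur at each time. Let the discount be at least $1/2$, and average the error over an initial segment that exceeds neither the longest look-ahead nor the effective horizon. If the best of a bounded number of step lengths has error at most $\eta$, the minimax error is of order
$$\min\left\{1,\ \eta+\frac1N\sqrt{\frac{S(1+N\eta)}{\log(2+N\eta)}}\right\}.$$
The lower bound holds for every estimator, even one that is told the model's total variation error at every pair. The upper bound is attained by a rule that knows neither $\eta$ nor $S$. Reaching a small constant error takes order $\sqrt S$ episodes when some step length is exact, but order $S/\log S$ when $\eta$ is a sufficiently small positive constant.

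## 1 Introduction

Offline reinforcement learning has two sources of information about a value function. Logged trajectories follow the true dynamics but are noisy. A learned model can be averaged without limit, but its errors compound over the horizon [2]. Jin, Liu, Jiang and Yu [1] combine the two in Hybrid Value Estimation (HVE), which uses logged rewards up to a step length $H$ and the model afterwards. They analyze the mean absolute Q error at logged state-action pairs and choose $H$ by minimizing an estimated error bound. In their experiments this choice is close to the best one.

However, no guarantee compares the chosen step length with the best one. Ordinary validation does not supply such a guarantee. At a pair visited once, the only trajectory that could check the estimate is the one that produced it. A disagreement with the model may be noise, which favors a short step length, or model error, which favors a long one.

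Pairs visited more than once can separate these explanations, and with $S$ possible pairs they begin to appear after about $\sqrt S$ episodes. We show that many more episodes can be necessary. A small amount of probability on slightly more frequent pairs can make the repeated pairs unrepresentative of the rest.

Let $\eta$ be the error of the best step length. In the setting of the abstract and for $N\eta\ge2$, the minimax error of a data-driven choice is of order $\eta+\sqrt{\eta S/(N\log(N\eta))}$, capped at one. Thus $\eta$ enters through its square root. The lower bound covers every way of combining the data with the model, so no better error bound, mixture of step lengths or state-dependent step length avoids it. We attain the rate by comparing step lengths at repeated pairs, with signed weights that extrapolate to the pairs seen once.

## 2 Background and Related Work

Let $M=(\mathcal S,\mathcal A,T,r,\rho_0,\gamma)$ be an MDP with known reward $r\in[0,R_{\max}]$ and unknown $T$ and $\rho_0$. We set $R_{\max}=1-\gamma$, so that all returns lie in $[0,1]$. The dataset consists of $N$ independent, fully observed episodes of a behavior policy $\pi_\beta$. A fixed model $\widehat T$, fitted for example on separate data, has value functions $\widehat Q^\pi$ and $\widehat V^\pi$ for the target policy $\pi$. A *task* is an MDP together with these policies and this model.

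We score the first $\ell$ pairs $x_{i,0},\dots,x_{i,\ell-1}$ of each episode $i$. Their states record the time, and at most $S$ pairs can occur at each scored time. We write $\epsilon_m$ for the expected total variation (TV) distance between $T$ and $\widehat T$, averaged over scored pairs. Logarithms are natural, and $c,C,c',C'$ denote positive universal constants.

**Step Length Selection.** MAGIC [3] blends partial returns by estimated mean squared error. SLOPE [4] selects a horizon by Lepski's method and satisfies an oracle inequality. Both estimate a scalar policy value, for which each candidate averages all episodes. Duan and Wainwright [5] choose the look-ahead of kernel TD methods from problem parameters. Bellman tournaments [6, 7] select among Q functions, and [7] proves oracle inequalities under misspecification. Their candidates are fixed before the validation data are drawn, whereas the HVE estimate at a logged pair uses that pair's own trajectory. We know of no earlier minimax rate for the latter problem.

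**Noise and Model Error.** The need for two samples from one state is Baird's double sampling problem [8]. Lee and Barber [9] show that distribution-free confidence intervals for a conditional mean can shrink only when the support size is below $N^2$. At $\eta=0$, our lower bound is a version of this known birthday argument. The new part is the dependence on $\eta$.

**Tolerant Testing.** The closest rate is due to Canonne, Jain, Kamath and Li [10]. To distinguish distributions at distance at most $\varepsilon_1$ from those at distance at least $\varepsilon_2$, their sample lower bound contains the term $\varepsilon_1S/(\varepsilon_2^2\log S)$, and their upper bound is within a factor $\log S$. Their alternative only has to be far from the null. We need both hypotheses to be close to opposite extremes, so that each has an accurate step length.

Like them, we use moment matching [11]. Our upper bound borrows the pairwise tournament from [12], and alternating weights on visit counts from unseen-species estimation [13].

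## 3 Limits of Reducing Value Estimation Error by Step Length Adjustment

We first take $\pi=\pi_\beta$, so that all importance ratios equal one. For a visit at time $t$, define $g_{-1}=\widehat Q^\pi(s_t,a_t)$ and
$$g_H=\sum_{j=0}^H\gamma^jr(s_{t+j},a_{t+j})+\gamma^{H+1}\widehat V^\pi(s_{t+H+1}),\qquad 0\le H\le H_{\max}.$$
The HVE estimate $\widetilde Q_H(x)$ is the average of $g_H$ over the visits to $x$. There are $K=H_{\max}+2$ candidates. Following [1], the error of any estimator $\widetilde Q$ is
$$\mathrm{Err}(\widetilde Q)=\frac1{N\ell}\,\mathbb E\sum_{i=1}^N\sum_{t<\ell}\left|\widetilde Q(x_{i,t})-Q^\pi(x_{i,t})\right|.$$
Call a task *$\eta$-tunable* if $\min_H\mathrm{Err}(\widetilde Q_H)\le\eta$. For $k\ge1$, define
$$\Phi(z)=\frac{1+z}{\log(2+z)},\qquad \Psi_k(\eta)=\min\left\{1,\ \eta+\frac{\sqrt{Sk\,\Phi(N\eta/k)}}{N}\right\}.$$

**Theorem 3.1.** *Let $\gamma\ge1/2$, $1\le\ell\le\min\{H_{\max}+1,\,1/(1-\gamma)\}$, $S\ge\max\{2,N\}$ and $\eta,\epsilon\in[0,1]$. For every estimator, possibly randomized, there is an $\eta$-tunable task with a single action and $\epsilon_m\le\epsilon$ on which*
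$$\mathrm{Err}(\widetilde Q)\ge c\min\{\ell\epsilon,\ \Psi_1(\eta)\}.$$
*This remains true if the estimator is told $\epsilon_m$ and the TV error of the model at every pair.*

Taking $\epsilon=1$ removes the restriction on the model and gives $c\Psi_1(\eta)$. The next theorem gives the corresponding upper bound.

**Theorem 3.2.** *Let $\pi=\pi_\beta$, $N\le S$ and $k=1+\log K$, with $\gamma$ and $\ell$ arbitrary. The step length $\widehat H$ defined in Sec. 4 satisfies*
$$\mathrm{Err}(\widetilde Q_{\widehat H})\le C\,\Psi_k(\eta)$$
*on every $\eta$-tunable task. The rule does not use $\eta$, $S$ or $\epsilon_m$.*

The function $\Phi$ is increasing, so $\Psi_k\le\sqrt k\,\Psi_1$. The bounds therefore match when $K$ is bounded. They also match for any $K$ once $N\eta\ge k^2$, because then $\log(2+N\eta/k)\ge\frac12\log(2+N\eta)$.

**Remark 1.** As an example, take $N\asymp S^{3/4}$ and $\eta=S^{-1/4}\log S$. The best step length has polynomially small error, yet every estimator has constant worst-case error. This happens far above the threshold $\sqrt S$ at which pairs start to repeat.

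**Remark 2.** In our units, the on-policy model-based bound [1, Thm. 3.1] has order $\epsilon_m/(1-\gamma)$. Take $\ell=\lfloor1/(1-\gamma)\rfloor$ and $H_{\max}\ge\ell-1$. Whenever $\ell\epsilon\le\Psi_1(\eta)$, Thm. 3.1 shows that no estimator improves on the order $\epsilon/(1-\gamma)$, even though some step length has error at most $\eta$.

**Remark 3.** We compare with the actual error of the best step length because the bound in [1, Thm. 3.2] omits the fluctuation of the logged state at which the model takes over. For instance, let one state lead by a fair coin to absorbing states of values $0$ and $1$. With an exact model, one on-policy trajectory and $H=0$, that bound is zero, while the error at the first state is $\gamma/2$.

**Remark 4.** Thm. 3.2 extends to $\pi\ne\pi_\beta$ when the rewards in $g_H$ carry fixed importance ratios clipped at $2$ or below. Let $b$ be the mean of $|Q^\pi-Q^{\pi_\beta}|$ over scored pairs. The proof uses only boundedness of the $g_H$ and unbiasedness of the full return. Applying it to $Q^{\pi_\beta}$, with all values halved, gives error at most $C'\Psi_k(\eta+b)$ by the triangle inequality. We do not claim that the dependence on $b$ is optimal.

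## 4 Construction of the Adjustment Rule

The rule has three parts: (1) a comparison of two step lengths at a repeated pair, (2) weights that account for pairs seen once, and (3) a penalized tournament. In the first two parts we fix one scored time.

### 4.1 Comparison at Repeated Pairs

Let $G$ be the full discounted return of a visit. For a set $I$ of visits, $g_H(I)$ and $G(I)$ denote averages over $I$. For $L\in\{1,\dots,N\}$, put
$$\varphi_L(u)=\max\{-1,\min\{1,Lu\}\},\qquad h_L(u)=u\varphi_L(u)=\min\{Lu^2,|u|\}.$$
For disjoint sets $I,J$ of visits to the same pair, define
$$U_L^{H,H'}(I,J)=\varphi_L\big(g_H(I)-g_{H'}(I)\big)\,\big(g_H(I)+g_{H'}(I)-2G(J)\big).$$
This is positive when the estimate of $H'$ from $I$ is closer than that of $H$ to the held-out return from $J$. It changes sign when $H$ and $H'$ are exchanged.

If $x$ has $n_x\ge2$ visits, let $I_x$ contain the first $\lfloor n_x/2\rfloor$ of them and $J_x$ the rest.

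### 4.2 Extrapolation to Pairs Seen Once

Draw $N'\sim\mathrm{Poi}(N/2)$. If $N'>N$, return $\widehat H=-1$. Otherwise let $n'_x$ count the visits to $x$ in the first $N'$ episodes, and let $i_x,j_x$ be the first two. For $n\ge2$, set
$$w_L(n)=1+(-1)^n\frac{n!\,L^{n-1}}{(2n-1)!}.$$
A pair with a small expected count $\lambda$ repeats with probability about $\lambda^2/2$. These weights raise its expected contribution to order $L\lambda^2$, while keeping the expected weight of every pair at most $2\lambda$. They increase the variance by a factor exponential in $L$, and this trade-off produces the logarithm in the rate.

### 4.3 Step Length Selection

Let $\Gamma_L(H,H')$ be the average over scored times of
$$\sum_{x:\,n_x\ge2}\Big(|I_x|\,U(I_x,J_x)+|J_x|\,U(J_x,I_x)\Big)+\sum_{x:\,n'_x\ge2}w_L(n'_x)\,U(\{i_x\},\{j_x\}),\tag{1}$$
where $U=U_L^{H,H'}$. With $b_L=24Le^{2L}$ and $\mathrm{pen}_L=b_L\log(Kb_L^2)$, choose
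$$\widehat H\in\arg\min_H Z(H),\qquad Z(H)=\max_{H',L}\big\{\Gamma_L(H,H')-\mathrm{pen}_L\big\}.$$
The constants are chosen for the proof and are not tuned for practice.

## 5 Applications

**Number of Episodes.** The theorems locate the sample size at which step length adjustment becomes informative.

**Corollary 5.1.** *Assume the conditions of Thm. 3.1, and let*
$$N_0=\sqrt S+\frac{\eta S}{\log(2+\eta\sqrt S)}.$$
*If $N\le N_0$, every estimator has error at least $c'$ on some $\eta$-tunable on-policy task. If $N\ge N_0$, the rule of Sec. 4 has error at most $C'(\eta+\sqrt{kN_0/N})$ on all such tasks.*

Thus $N_0=\sqrt S$ at $\eta=0$, while $N_0\asymp S/\log S$ for every fixed $\eta>0$.

**Continuous States.** HVE was proposed for continuous control, where one may hope that nearby states can replace repeated ones. Lipschitz continuity of the values still leaves a curse of dimension.

**Corollary 5.2.** *Let $\gamma$ and $\ell$ be as in Thm. 3.1, let $0<\eta\le1$, and suppose $N\log(2+N)\le\eta^{-d}$. Consider tasks whose states at each scored time lie in $[0,1]^d$, with $Q^\pi$ 1-Lipschitz in the sup norm. For every estimator, some $\eta$-tunable task of this kind has*
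$$\mathrm{Err}(\widetilde Q)\ge c\left(\frac{\eta}{N\log(2+N)}\right)^{1/(d+1)}.$$

## 6 Conclusion

Under the conditions of Thm. 3.1, we have determined the minimax cost of choosing the step length of HVE from on-policy data. The result is sharp up to constants for boundedly many candidates, and up to a factor $\sqrt{1+\log K}$ in general. Exact knowledge of the model's TV error does not remove this cost.

These are worst-case statements about values at logged pairs. They do not contradict the experiments of [1], and they do not apply to a scalar policy value. The exact dependence on $K$ and on policy divergence remains open, as does the lower bound for scored segments longer than the look-ahead.

## A Proofs

Throughout, $\kappa=N\eta$.

### A.1 Proof of Thm. 3.1

We describe a family of tasks, prove two lemmas, and then prove the theorem. Put
$$m=S-1,\qquad B_*=N\min\{\ell\epsilon,\Psi_1(\eta)\}.$$

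**The tasks.** There is one action. An episode with label $x\in\{0,\dots,m\}$ passes through the states $(x,0),\dots,(x,\ell-1)$ with zero reward. It then enters an absorbing state $(y,z)\in\{0,1\}^2$ with reward $(1-\gamma)y$.

Label $0$ has probability $1-q$ and leads to $(0,0)$. An *active* label $x\ge1$ has probability $q\mu(x)$, a hidden bit, and one of two types:

- *Noisy:* $y$ is a fresh fair coin and $z$ is the hidden bit.
- *Fixed:* $y$ is the hidden bit and $z$ is a fresh fair coin.

The model predicts a uniform $(y,z)$ for every active label and is otherwise exact. Its TV error is $1/2$ at the states $(x,\ell-1)$ with $x\ge1$ and zero elsewhere, whatever the types. Hence $\epsilon_m=q/(2\ell)$. Each prior below has a fixed $q\le B_*/N$, so $\epsilon_m\le\epsilon$ and disclosing the model errors reveals nothing. Hidden bits are always independent and uniform.

Let $p_x=\Pr(y=1\mid x)$, so that $Q^\pi(x,t)=\gamma^{\ell-t}p_x$. The step length $-1$ is exact at noisy labels, and $\ell-1$ is exact at fixed labels. Both are exact at label $0$, and each errs by at most $1/2$ elsewhere. Therefore
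$$\min_H\mathrm{Err}(\widetilde Q_H)\le\tfrac q2\min\{\mu(\text{noisy}),\mu(\text{fixed})\}.\tag{2}$$

Given an estimator, let $\hat p_x=\ell^{-1}\sum_{t<\ell}\gamma^{t-\ell}\widetilde Q(x,t)$. Since $\gamma^\ell\ge\gamma^{1/(1-\gamma)}\ge1/4$,
$$N\,\mathrm{Err}(\widetilde Q)\ge\tfrac14\mathbb E\mathcal L,\qquad \mathcal L=\sum_{i\text{ active}}|\hat p_{x_i}-p_{x_i}|.$$
It suffices to find an $\eta$-tunable task with $\mathbb E\mathcal L\ge cB_*$.

**Lemma A.1.** *Some $\eta$-tunable task of this family has $\mathbb E\mathcal L\ge\min\{B_*,1+\kappa\}/(16e)$.*

*Proof.* Draw the types independently and uniformly, and consider two choices:

- $\mu$ is uniform and $Nq=\frac12\min\{B_*,\kappa\}$;
- $\mu$ is a point mass and $Nq=\min\{B_*,1\}$.

By Eq. (2), all resulting tasks are $\eta$-tunable. Since $B_*\le N\le2m$, every active label has probability at most $1/N$. Each episode is therefore active and alone at its label with probability at least $q(1-1/N)^{N-1}\ge q/e$.

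A single outcome $(y,z)$ is uniform under either type. Given the data, $p_x$ at such a label is thus equally likely to be $1/2$ or $y$, and the expected loss there is at least $1/4$. The Bayes loss is at least $Nq/(4e)$. One of the two choices has $Nq\ge\frac14\min\{B_*,1+\kappa\}$. ∎

**Lemma A.2.** *Let $M\ge1$ be an integer and $0<\theta\le1/8$. Put $\lambda_j=j^2/(16M)$ for $1\le j\le M$, and $\lambda_0=\theta\lambda_1$. There are nonzero reals $u_0=1,u_1,\dots,u_M$ such that*
$$\sum_{j\ge1}|u_j|\le4\theta,\qquad \sum_{n\ge2}\frac1{n!}\Big|\sum_{j=0}^Mu_je^{-\lambda_j}\lambda_j^{n-1}\Big|\le5\theta e^{-M}.$$

*Proof.* Let $v_j=\prod_{i\ne j}\lambda_i/(\lambda_i-\lambda_j)$ be the Lagrange weights for evaluation at zero, and put $u_j=v_j/v_0$. We have $v_0\ge1$. For $j\ge1$,
$$|v_j|=\frac{\theta}{j^2-\theta}\prod_{\substack{1\le i\le M\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\theta}{j^2-\theta}\cdot\frac{2(M!)^2}{(M-j)!\,(M+j)!}\le\frac{2\theta}{j^2-\theta}.$$
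These bounds sum to at most $\frac{16}7\cdot\frac{\pi^2}6\,\theta\le4\theta$, which proves the first claim.

Let $\sigma_p=\sum_ju_j\lambda_j^p$. Interpolation gives $\sigma_p=0$ for $1\le p\le M$. For $p>M$,
$$|\sigma_p|\le\lambda_0^p+4\theta\lambda_M^p\le5\theta(M/16)^p.$$
After expanding the exponentials, the second sum is at most
$$\sum_{p>M}|\sigma_p|\sum_{n=2}^{p+1}\frac1{n!\,(p+1-n)!}\le\sum_{p>M}|\sigma_p|\frac{2^p}{p!}\le5\theta\sum_{p>M}(e/8)^p\le5\theta e^{-M}.$$
Here we used $p!\ge(p/e)^p$ and $e^2<8$. ∎

*Proof of Thm. 3.1.* Let $\delta\le1/8$ be a small universal constant, fixed at the end, and put $B=\sqrt\delta\,B_*/16$. If $B<(1+\kappa)/\delta$, Lem. A.1 already gives $\mathbb E\mathcal L\ge cB_*$. So assume $B\ge(1+\kappa)/\delta$.

Then $B_*\ge2\kappa$, and hence $B_*\le2\sqrt{S\Phi(\kappa)}$. Let $M=\lceil\log(2+\kappa)\rceil\le2\log(2+\kappa)$, so that $MB_*^2\le16m(1+\kappa)$. Set $\theta=16MB/m$. Then
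$$\theta B\le\delta(1+\kappa),\qquad\theta\le\delta^2,\tag{3}$$
and Lem. A.2 applies with $\lambda_0=B/m$.

**Two priors.** Independently give each active label $x$ a level $j(x)\in\{0,\dots,M\}$, with
$$\Pr(j(x)=j)=\alpha|u_j|\lambda_0/\lambda_j.$$
The normalizing constant satisfies $\alpha\le1$, since $u_0=1$. Put
$$\Lambda=\sum_x\lambda_{j(x)}\ge B,\qquad \mu(x)=\lambda_{j(x)}/\Lambda,\qquad q=B/(4N).$$
Under the first prior, $x$ is noisy if $u_{j(x)}>0$ and fixed otherwise. Under the second prior the types are reversed. Level-zero labels are thus all noisy under the first prior and all fixed under the second.

Let $\Lambda_+$ be the part of $\Lambda$ contributed by positive levels. Then $\mathbb E\Lambda_+\le4\theta B$. Let $n$ be the number of active episodes, and $n_+$ the number whose label has positive level. Under either prior, each of the following events has probability $O(\delta)$.

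1. *The task is not $\eta$-tunable.* By Eq. (2), this requires $\Lambda_+>8\kappa$, and hence $\Lambda_+\ge\max\{8\kappa,\lambda_1\}\ge(1+\kappa)/64$. The last inequality uses $M\le2$ when $\kappa<1$. Markov's inequality and Eq. (3) bound the probability by $256\delta$.
2. *$n\notin[B/8,B/2]$.* The variable $n$ is binomial with mean $B/4$. Chebyshev's inequality gives the bound $16/B\le16\delta$.
3. *$n_+>B/32$.* We have $\mathbb En_+\le\mathbb E\Lambda_+/4\le\theta B$, which gives the bound $32\delta^2$.

**The two data laws are close.** First consider a Poisson experiment in which each label $x$ produces $\mathrm{Poi}(\lambda_{j(x)})$ episodes. Under either prior, the records of the labels are i.i.d.

Let $P_a^{\rm noisy}$ and $P_a^{\rm fixed}$ be the laws of $a$ outcomes from one label of the given type, averaged over its hidden bit. On records of length $a$, the difference between the laws under the two priors is
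$$\frac{\alpha\lambda_0}{a!}\Big(\sum_ju_je^{-\lambda_j}\lambda_j^{a-1}\Big)\big(P_a^{\rm noisy}-P_a^{\rm fixed}\big).$$
The last factor vanishes for $a\le1$. By Lem. A.2 and Eq. (3), the TV distance between the two Poisson experiments is at most
$$m\lambda_0\cdot5\theta e^{-M}=5\theta Be^{-M}\le5\delta.$$

To simulate the actual dataset, declare each of $N$ slots active with probability $q$. Fill the active slots with the Poisson episodes in uniformly random order, and the others with label $0$. This procedure does not depend on the task, and it can be coupled to give the actual dataset unless the Poisson episodes run out.

Since $\Lambda\ge B$, there are fewer than $B/2$ Poisson episodes with probability at most $4/B\le4\delta$. Together with item 2, this shows that the two laws of the actual dataset are within $O(\delta)$ in TV.

**The loss.** Define the statistics
$$\mathcal L_1=\sum_{i\text{ active}}|\hat p_{x_i}-\tfrac12|,\qquad \mathcal L_2=\sum_{i\text{ active}}|\hat p_{x_i}-y_i|.$$
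They satisfy $\mathcal L_1+\mathcal L_2\ge n/2$. Under prior $a\in\{1,2\}$, we also have $\mathcal L\ge\mathcal L_a-n_+/2$.

Because the data laws are close, for some $a$ the event $\mathcal L_a\ge n/4$ has probability at least $1/2-O(\delta)$ under prior $a$. Remove the three exceptional events and fix $\delta$ small enough. With probability at least $1/4$, the task is then $\eta$-tunable and
$$\mathcal L\ge B/32-B/64=B/64.$$
Some $\eta$-tunable task therefore has $\mathbb E\mathcal L\ge B/256$. ∎

### A.2 Proof of Thm. 3.2

We need Lem. A.3, Lem. A.4 and Lem. A.5.

**Lemma A.3.** *For i.i.d. integrable $Y_i$ and $1\le a\le n$,*
$$\mathbb E|Y_1+\dots+Y_a|\le2\,\mathbb E|Y_1+\dots+Y_n|.$$

*Proof.* Let $E$ denote the expectation on the right. Conditional Jensen gives $E\ge\mathbb E|Y_1+\dots+Y_a|-n|\mathbb EY_1|$. Also $n|\mathbb EY_1|\le E$. ∎

**Lemma A.4.** *Let $n\sim\mathrm{Poi}(\lambda)$ and $\nu_L(\lambda)=\mathbb E[w_L(n)\mathbf 1\{n\ge2\}]$. Then $|w_L|\le e^L$ and*
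$$\Pr(n\ge2)\le\nu_L(\lambda)\le2(1-e^{-\lambda}),\qquad 20\,\nu_L(\lambda)\ge h_L(\min\{1,\lambda\}).$$

*Proof.* First, $|w_L(n)|\le1+L^{n-1}/(n-1)!\le e^L$. The sine series gives
$$\nu_L(\lambda)=\Pr(n\ge2)+\lambda e^{-\lambda}\Big(1-\frac{\sin y}{y}\Big),\qquad y=\sqrt{L\lambda}.$$
The bracket lies between $\min\{1,y^2\}/7$ and $2$. For the lower estimate, it is at least $y^2/6-y^4/120$ when $y\le1$, and at least $1-\sin1$ when $y\ge1$. This proves the first two bounds on $\nu_L$.

For $\lambda\le1$, it also gives $\nu_L(\lambda)\ge h_L(\lambda)/(7e)$, and $7e<20$. For $\lambda\ge1$, use $\Pr(n\ge2)\ge1-2/e$. ∎

We may assume $\eta\le1$. We analyze the version of the rule that receives extra independent episodes for the second sum in Eq. (1) when $N'>N$. That event has probability at most $2/N$, so the change affects $N\,\mathrm{Err}$ by at most $2$.

Fix a best step length $H_*$, and write $g_*=g_{H_*}$, $D=g_H-g_*$ and $Q=Q^\pi$. At one scored time, let $\mu$ be the law of the pair. The counts $n'_x$ are independent Poisson variables with means $\lambda_x=N\mu(x)/2$. Put $\nu_x=\nu_L(\lambda_x)$, and for a single visit put
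$$e_x=\mathbb E\big[|g_*-Q(x)|\ \big|\ x\big],\qquad \bar h_x=\mathbb E[h_L(D)\mid x].$$
Let $\sum_I$ run over both halves $I_x,J_x$ of every repeated pair $x$. Define
$$A_L(H)=\sum_I|I|\,h_L(D(I))+\sum_x\nu_x\bar h_x,$$
$$W=2\sum_I|I|\,|g_*(I)-Q(x)|+4\sum_x\Pr(n_x\ge1)\,e_x.$$
Write $\overline A_L(H)$ and $\overline W$ for their averages over scored times. Note that $\overline W$ depends on neither $H$ nor $L$.

The expected total error of $H_*$ at one time is $\sum_x\mathbb E\big|\sum_{\text{visits to }x}(g_*-Q(x))\big|$, and its average over times is at most $\kappa$. Applying Lem. A.3 conditionally on the counts gives
$$\mathbb E\overline W\le2\cdot4\kappa+4\cdot2\kappa=16\kappa.\tag{4}$$

**Lemma A.5.** *There is a random variable $\xi\ge0$ with $\mathbb E\xi\le1$ such that, for all $H$ and $L$,*
$$\Gamma_L(H,H_*)\ge\tfrac12\overline A_L(H)-\overline W-\mathrm{pen}_L-\xi.$$

*Proof.* Fix $H$, $L$ and a scored time, and let $s=1/(8Le^{2L})$. We use $\varphi_L^2\le Lh_L$ and the identity
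$$U(I,J)=h_L(D(I))+2\varphi_L(D(I))\big(g_*(I)-Q(x)\big)-2\varphi_L(D(I))\big(G(J)-Q(x)\big).\tag{5}$$

For the first sum in Eq. (1), define
$$\Delta_1=\sum_{x:\,n_x\ge2}|I_x|\Big(2\varphi_L(D(I_x))\big(G(J_x)-Q(x)\big)-\tfrac12h_L(D(I_x))\Big).$$
Define $\Delta_2$ by exchanging $I_x$ and $J_x$.

Condition on the pairs and on the continuations of the visits in all $I_x$. The returns in the sets $J_x$ remain independent, lie in $[0,1]$ and have means $Q(x)$. Neither half is more than twice as large as the other, so Hoeffding's lemma bounds the conditional expectation of $e^{s\Delta_1}$ by
$$\exp\Big((s^2L-s/2)\sum_x|I_x|\,h_L(D(I_x))\Big)\le1.$$
The same argument applies to $\Delta_2$.

Let $X_x$ be the term of $x$ in the second sum of Eq. (1), with $X_x=0$ if $n'_x<2$. These variables are independent, and $|X_x|\le2e^L$. By Eq. (5) and Lem. A.4,
$$\mathbb EX_x\ge\nu_x(\bar h_x-2e_x),\qquad \mathbb EX_x^2\le4Le^{2L}\nu_x\bar h_x.$$
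Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{-sX_x}\le\exp\big(-s\nu_x(\bar h_x/2-2e_x)\big).$$
Hence $\Delta_3=\sum_x\big[\nu_x(\bar h_x/2-2e_x)-X_x\big]$ also satisfies $\mathbb Ee^{s\Delta_3}\le1$.

Lem. A.4 gives $\nu_x\le2\Pr(n_x\ge1)$. Together with Eq. (5), this shows that
$$\Delta_L(H):=\tfrac12\overline A_L(H)-\overline W-\Gamma_L(H,H_*)$$
is at most the average of $\Delta_1+\Delta_2+\Delta_3$ over scored times. Since $b_L=3/s$, convexity gives $\mathbb Ee^{\Delta_L(H)/b_L}\le1$. This step needs no independence between the three terms or between times.

Integrating the resulting tail bound gives
$$\mathbb E(\Delta_L(H)-\mathrm{pen}_L)_+\le b_Le^{-\mathrm{pen}_L/b_L}=\frac1{Kb_L}.$$
Take $\xi=\max_{H,L}(\Delta_L(H)-\mathrm{pen}_L)_+$. Then $\mathbb E\xi\le\sum_L1/b_L\le1$. ∎

*Proof of Thm. 3.2.* By antisymmetry of $\Gamma_L$ and Lem. A.5, $Z(H_*)\le\overline W+\xi$. Since $Z(\widehat H)\le Z(H_*)$, we have $\Gamma_L(\widehat H,H_*)\le\overline W+\xi+\mathrm{pen}_L$ for every $L$. A second use of Lem. A.5, together with Eq. (4), gives
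$$\mathbb E\overline A_L(\widehat H)\le a_L:=4(16\kappa+1+\mathrm{pen}_L).\tag{6}$$

We now convert this into a bound on absolute error, using
$$|u|\le h_L(u)+\sqrt{h_L(u)/L}.\tag{7}$$
At one scored time, the total distance between $\widetilde Q_H$ and $\widetilde Q_{H_*}$ is at most
$$\sum_I|I|\,|D(I)|+F_H,$$
where $F_H$ is the sum of $|D|$ over the pairs visited once. By Eq. (7) and Cauchy–Schwarz, the first term is at most $A_L(H)+\sqrt{NA_L(H)/L}$.

For the second term, let $\vartheta_x=\min\{1,\lambda_x\}$, so that $\Pr(n_x=1)\le2\vartheta_x$. For $|u|\le1$, checking the two branches of each minimum and then using Lem. A.4 gives
$$h_L(\vartheta_xu)\le h_L(\vartheta_x)\,h_L(u)\le20\,\nu_xh_L(u).$$
Apply Eq. (7) to $\vartheta_xD$, take expectations, and use Jensen and Cauchy–Schwarz over the at most $S$ pairs. For each fixed $H$,
$$\mathbb EF_H\le40\sum_x\nu_x\bar h_x+9\sqrt{\frac SL\sum_x\nu_x\bar h_x}\le40A_L(H)+9\sqrt{SA_L(H)/L}.$$
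Replacing one episode changes $F_H$ by at most $2$. The bounded differences inequality therefore gives
$$\mathbb E\max_H(F_H-\mathbb EF_H)\le\sqrt{2N\log K}.$$

Evaluate these bounds at $\widehat H$ and average over scored times. By concavity of the square root, Eq. (6) and $N\le S$,
$$N\,\mathrm{Err}(\widetilde Q_{\widehat H})\le\kappa+41a_L+10\sqrt{Sa_L/L}+\sqrt{2N\log K}+2.$$

Choose $L=\max\{1,\lfloor\frac13\log(2+\kappa/k)\rfloor\}$, which is at most $N$. Since $\mathrm{pen}_L\le Ce^{3L}k$, we have $a_L\le C'(\kappa+k)$. Also $L\ge\frac16\log(2+\kappa/k)$ and $\Phi\ge1$. The right side is therefore at most a universal constant times
$$\kappa+k+\sqrt{Sk\,\Phi(\kappa/k)}.$$
If $k\le S$, the last term absorbs $k$. If $k>S$, then $\Psi_k=1$. The error never exceeds one, so the theorem follows in both cases. ∎

### A.3 Proof of Cor. 5.1 and Cor. 5.2

*Proof of Cor. 5.1.* Let $f(N)=S\Phi(N\eta)/N^2$, $v=\eta\sqrt S$ and $n_0=1+v/\log(2+v)$. Then $N_0=n_0\sqrt S$ and
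$$f(N_0)=\frac{1+n_0v}{n_0^2\log(2+n_0v)}.$$
This lies between two positive universal constants. For $v\le2$ that is immediate. For $v\ge2$, use $n_0\asymp v/\log v$ and $\log(2+n_0v)\asymp\log v$.

The function $Nf(N)$ is nonincreasing. Thus $f(N)\ge f(N_0)$ for $N\le N_0$, and $f(N)\le f(N_0)N_0/N$ for $N\ge N_0$. Apply Thm. 3.1 with $\epsilon=1$, and Thm. 3.2 with $\Phi(N\eta/k)\le\Phi(N\eta)$. ∎

*Proof of Cor. 5.2.* Put $a=\big(\eta/(N\log(2+N))\big)^{1/(d+1)}$. The hypothesis gives $\eta\le a\le1$. The grid $a\mathbb Z^d\cap[0,1]^d$ has $S\ge2$ points, and
$$S\ge a^{-d}=(a/\eta)\,N\log(2+N)\ge N.$$
Hence $S\Phi(N\eta/a)\ge N^2$ and $\Psi_1(\eta/a)=1$.

Apply Thm. 3.1 with $\epsilon=1$ and with $\eta/a$ in place of $\eta$. Place the labels of its tasks on the grid and multiply all rewards by $a$. Values now lie in $[0,a]$ and distinct labels are at least $a$ apart, so $Q^\pi$ is 1-Lipschitz. All errors are multiplied by $a$, so the hard task is $\eta$-tunable and the estimator has error at least $ca$ on it. ∎
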